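# Additive regression with arbitrary smoothers and bounded Hilbertian responses: when dimension reduction holds and when it fails

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether an additive model can be estimated at the rates available for its one-predictor submodels. The predictors take values in general probability spaces, the response is a bounded element of a Hilbert space, and no smoothness is assumed. The design has marginal densities bounded away from zero and infinity, has bounded pairwise densities, and satisfies a quantitative identifiability condition. We give a backfitting algorithm that inherits, up to a constant, the oracle inequalities of arbitrary one-predictor smoothers, provided the pairwise densities are estimated to a fixed small accuracy. Without such estimates, a second, computationally expensive procedure inherits them uniformly over designs, up to a factor $\exp(C\sqrt{\log n})$. Minimax rates alone are not inherited. For $0<a<1$, one-predictor risks of order $n^{-a}$ imply an additive risk of order $n^{-a}$ when the response space is finite-dimensional. When it is infinite-dimensional they imply only $n^{-a/(1+a)}$, and we construct component classes for which this exponent is exact.

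**MSC2020 subject classifications:** Primary 62G08; secondary 62C20.

**Keywords and phrases:** Additive model, dimensionality reduction principle, Hilbertian response, oracle inequality, smooth backfitting.

## 1. Introduction

Additive models are used because they are expected to be no harder to estimate than a regression on one predictor. Stone [19] proved this for scalar responses and Hölder components, and it is known as the dimensionality reduction principle. Smooth backfitting [15] has since been developed for Hilbertian responses [10], non-Euclidean predictors [12], imperfectly observed variables [13] and random objects [2].

Jeon, Park and Van Keilegom [11] gave smooth backfitting a very general form. Their predictors take values in abstract measure spaces, and their estimators of the marginal densities and regression maps are left unspecified. In this generality they proved that the estimator exists and that the algorithm converges, and they proposed the framework as a basis for methods that do not use kernels. Their error rates, however, concern kernel estimators with real or finite-valued predictors, under differentiability conditions on the components and the design. The statistical question behind the framework is left open. *If each component can be estimated at some rate on its own, by some method, can the additive model be estimated at the sum of these rates?*

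There are two kinds of partial answer. For scalar responses, [9] and [7] transfer univariate smoothers to additive models by pre-smoothing; see also [21]. They obtain first-order equivalence with an oracle, which is finer than a rate, but they need smooth components. The second approach is through metric entropy or specific approximating spaces [22, 20, 4]. It does not extend to general Hilbertian classes. Even the bounded constant maps have infinite entropy unless their range is restricted [16], and Hilbertian classes can be learnable without uniform convergence [17].

This paper answers the question for bounded Hilbertian responses, under a condition on the one- and two-dimensional distributions of the predictors, Condition (P) below. The answer depends on whether the one-predictor rate tolerates misspecification, that is, whether it comes from an oracle inequality.

First, suppose that it does. The smoothers may be nonlinear and adaptive, and the leading constant in their oracle inequalities may be arbitrarily large. We give a backfitting algorithm that calls each smoother at most $\log_2 n$ times and satisfies the sum of their oracle inequalities, up to a constant (Theorem 1). It needs pilot estimates of the marginal and pairwise densities, but only to a fixed small accuracy. Such pilots exist for every fixed design (Corollary 1).

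Second, we remove the pilot. In general the pairwise densities cannot be estimated uniformly over the design class. Nevertheless, the oracle inequalities are inherited uniformly over that class, at the cost of a factor $\exp(C\sqrt{\log n})=n^{o(1)}$ (Theorem 2).

Third, we determine what is inherited when only minimax rates are known (Theorem 3). In finite dimension the rate $n^{-a}$, $0<a<1$, is preserved. In infinite dimension the guaranteed rate is exactly $n^{-a/(1+a)}$, so that $n^{-4/5}$ may become $n^{-4/9}$. This happens with two predictors whose joint density lies between $1/2$ and $3/2$, although the second component has a nearly parametric rate on its own. For $a\le1/4$ the loss also occurs with convex classes. Thus the principle holds for all component classes if and only if the response space is finite-dimensional.

Several tools come from earlier work. Pseudo-responses whose bias is a product of two errors are familiar from orthogonal learning [5, 14]. Running a learner on every possible labeling and then validating is the device of [8]. Lemma 3 is a Kullback–Leibler version of an estimator of Appel and Kosoy [1]. The lower bound couples the design and the regression through random signs, as in [18].

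Section 2 describes the setting and the algorithm. Section 3 gives the theory for smoothers with an oracle inequality, and Section 4 the theory without one. All proofs are in the Appendix.

## 2. Methodology for general smoothers

### 2.1. General setting

Let $\mathbb H$ be a separable real Hilbert space with norm $|\cdot|$. Let $(\mathcal Z_j,\nu_j)$, $1\le j\le d$, be known probability spaces with countably generated $\sigma$-fields, and put $\nu=\bigotimes_j\nu_j$. We observe i.i.d. copies of $(Z,Y)$ with law $P$, where $Z=(Z_1,\dots,Z_d)$ and $Y\in\mathbb H$.

For a tuple $g=(g_1,\dots,g_d)$ with $g_j\in L^2(\nu_j;\mathbb H)$, write
$$\|g\|^2=\sum_j\|g_j\|^2=\sum_j\int|g_j|^2d\nu_j,\qquad g_+(z)=\sum_jg_j(z_j).$$
We regard $g$ as one map on the disjoint union $\mathcal U$ of the $\mathcal Z_j$, which has total mass $d$. We call $g$ *centered* if $\int g_j\,d\nu_j=0$ for $j\ge2$, so the intercept belongs to the first component.

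Consider an array $q=(q_j,q_{jk}:j\ne k)$ of real functions with $q_{jk}(z,z')=q_{kj}(z',z)$. Put $\|q\|^2=\sum_j\|q_j\|^2+\sum_{j\ne k}\|q_{jk}\|^2$, with $L^2$ norms under $\nu_j$ and $\nu_j\otimes\nu_k$. Define self-adjoint operators on tuples by
$$(D_qg)_j=q_jg_j,\qquad (G_qg)_j=\sum_{k\ne j}\int q_{jk}(\cdot,z')g_k(z')\,d\nu_k(z')+1(j\ge2)\int g_j\,d\nu_j,$$
and $M_q=D_q+G_q$. Their norms and lower bounds are the same on real and on $\mathbb H$-valued tuples, as one sees by expanding in a basis of $\mathbb H$.

Fix constants $1\le b_0\le b$ with $b\ge2(d+1)$. We call $q$ *admissible* if
$$b_0^{-1}\le q_j\le b_0,\qquad 0\le q_{jk}\le b,\qquad M_q\ge b^{-1}I.$$
The admissible arrays form a closed convex set.

**Condition (P).** *We have $|Y|\le1$. The variables $Z_j$ and $(Z_j,Z_k)$ have densities $p_j$ and $p_{jk}$ with respect to $\nu_j$ and $\nu_j\otimes\nu_k$, and the array $p$ is admissible.*

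Write $\|\cdot\|_P$ and $\|\cdot\|_\nu$ for the $L^2$ norms under the law of $Z$ and under $\nu$. Then
$$\langle M_pg,g\rangle=\|g_+\|_P^2+\sum_{j\ge2}\Big|\int g_j\,d\nu_j\Big|^2 .$$
So the lower bound on $M_p$ says, quantitatively, that the components are identified and their sum space is closed; compare Proposition 3 of [11]. Since $\|M_p\|\le2db$, every centered $g$ satisfies
$$b^{-1}\|g\|^2\le\|g_+\|_P^2\le2db\|g\|^2,\qquad \|g_+\|_\nu=\|g\|. \tag{2.1}$$
If $Z$ has a joint density at least $c$, then $M_p\ge c(d+1)^{-1}I$. This follows by writing each $g_j$ as its mean plus a mean-zero part. Condition (P) itself requires neither a joint density nor full support.

Let $\mu_j=E(Y\mid Z_j=\cdot)$ and $\mu=(\mu_j)$. Our target is
$$f=M_p^{-1}D_p\mu. \tag{2.2}$$
Integrating the $j$th equation of $M_pf=D_p\mu$ gives $Ef_+(Z)+1(j\ge2)\int f_j\,d\nu_j=EY$. Hence $f$ is centered, and $E\{Y-f_+(Z)\mid Z_j\}=0$ for every $j$. These are the population backfitting equations. If $E(Y\mid Z)$ is additive, $f$ is its tuple of components. In general $f_+$ is its best additive approximation.

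### 2.2. Pseudo-responses

For an admissible $q$, put $L_q=D_q^{-1}-M_q^{-1}$. By Lemma 1 below, $L_q$ is an integral operator on $\mathcal U$. Let $L_{q,jk}$ be its kernel on $\mathcal Z_j\times\mathcal Z_k$, and set
$$\ell^q_j(z_j,z')=\sum_{k=1}^dL_{q,jk}(z_j,z'_k).$$
Given a centered tuple $g$ and two independent observations $(Z,Y)$ and $(Z',Y')$, define
$$\tilde Y_j=g_j(Z_j)+\{Y-g_+(Z)\}-\ell_j^q(Z_j,Z')\{Y'-g_+(Z')\}. \tag{2.3}$$
The first two terms form the usual partial residual. The third corrects for dependence among the predictors. Put
$$\beta=2d^2b^5,\qquad B_0=1+\beta,\qquad B=B_0(3+2dB_0).$$

**Lemma 1.** *Assume (P), and let $q$ be admissible and $g$ centered.*

*(i) $L_q$ has a kernel bounded by $\beta/d$, so that $|\ell_j^q|\le\beta$.*

*(ii) The tuple $\tilde\mu=(E(\tilde Y_j\mid Z_j=\cdot))_j$ satisfies $\|\tilde\mu-f\|\le C_1\|p-q\|\,\|g-f\|$, where $C_1$ depends only on $d$ and $b$.*

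Taking $q=p$ and $g=0$ gives
$$f_j=E\{Y-\ell_j^p(Z_j,Z')Y'\mid Z_j=\cdot\},\qquad |f_j|\le B_0. \tag{2.4}$$

To *trim* a tuple, project each value on the ball of radius $B_0$, and then subtract the $\nu_j$-mean from each component with $j\ge2$. By (2.4), trimming does not increase the distance to $f$. If $g$ is trimmed, then $|\tilde Y_j|\le B$.

### 2.3. Backfitting algorithm

A *smoother* $T_{j,m}$ is a measurable map from $m$ observations in $\mathcal Z_j\times\mathbb H$ to $L^2(\nu_j;\mathbb H)$.

**Algorithm.** The inputs are an admissible array $q$ and $n\ge4$ observations.

*Initialization:* Set $g=0$ and $J=\lfloor\log_2n\rfloor-2$.

*Iteration:* For $l=0,\dots,J$,

1. take $2^l$ unused pairs of observations and compute the pseudo-responses (2.3);
2. for each $j$, apply $T_{j,2^l}$ to the resulting observations $(Z_j,\tilde Y_j)$;
3. replace $g$ by the trimmed tuple of outputs.

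*Ending:* Return $\hat f=g$.

Fewer than $2^{J+2}\le n$ observations are used.

## 3. Theory for smoothers with an oracle inequality

### 3.1. Condition on the smoothers

**Condition (S).** *There are a constant $A\ge1$ and penalties $r_{j,m}:L^2(\nu_j;\mathbb H)\to[0,\infty]$, with $m\,r_{j,m}(h)$ nondecreasing in $m$, such that the following holds for all $j$ and $m$. Whenever $m$ i.i.d. observations have predictor density in $[b_0^{-1},b_0]$, responses bounded by $B$ and regression map $\tau$,*
$$E\|T_{j,m}-\tau\|^2\le A\inf_h\{\|\tau-h\|^2+r_{j,m}(h)\}.$$

The benchmark for the additive problem is the sum of these guarantees,
$$\rho_n(f)=\sum_{j=1}^d\inf_h\{\|f_j-h\|^2+r_{j,n}(h)\}+\frac1n .$$
It satisfies
$$\rho_m\le(n/m)\rho_n\quad(m\le n),\qquad \rho_n(g)\le2\rho_n(f)+2\|g-f\|^2. \tag{3.1}$$
Throughout this section, constants depend only on $d$, $b$ and $A$. The estimators do not use the penalties, so any adaptivity expressed by the penalties is inherited.

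**Example 1.** The regressogram on a partition with $k$ cells satisfies (S), with a penalty of order $k/m$ for maps constant on the cells and $\infty$ otherwise. For scalar responses, complexity-regularized least squares gives many further examples [6].

**Example 2.** Let $b_0=1$. Let $\{h_v:v\in V\}$, with $V\subset\mathbb H$, be a family that is Lipschitz in $v$ in the $L^2$ norm. Suppose $\int\varphi h_v\,d\nu_j=v$ for a bounded real function $\varphi$. Choose $\hat v\in V$ nearest to the sample mean of $\varphi(Z_j)Y$, up to an error $m^{-1/2}$. Then $E|\hat v-v|^2\lesssim\|\tau-h_v\|^2+1/m$ for every $v\in V$. So $h_{\hat v}$ satisfies (S) with penalty $1/m$ on the family. The family need not be totally bounded or smooth in the predictor.

### 3.2. Rates with a pilot

**Theorem 1.** *Assume (P) and (S). There are constants $\varepsilon_0>0$ and $C$ with the following property. If the algorithm is run on $n\ge4$ observations with an admissible pilot $\hat q$ independent of them, then*
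$$E\|\hat f-f\|^2\le C\big\{\rho_n(f)+\Pr(\|\hat q-p\|>\varepsilon_0)\big\}.$$

The $L^2$-consistency in (3.6) of [11] was imposed there to make the algorithm converge. After projection on the admissible set, any such pilot gives $\|\hat f-f\|^2=O_p(\rho_n(f))$. No rate is required of it.

**Corollary 1.** *Assume (S). There is an estimator based on $n$ observations in all with the following property. For every totally bounded set $\mathcal K$ of admissible arrays there is $n_0$ such that*
$$E\|\hat f-f\|^2\le C\rho_n(f)$$
*for all $n\ge n_0$ and all laws satisfying (P) with $p\in\mathcal K$. In particular, this holds for each fixed design.*

### 3.3. Rates that are uniform over designs

**Theorem 2.** *Assume (S). For every $n\ge4$ there is an estimator $\hat f$ such that, for all laws satisfying (P),*
$$E\|\hat f-f\|^2\le\exp\big(C\sqrt{\log n}\big)\,\rho_n(f).$$

The estimator never learns the design. It first guesses the correction in (2.4), one sign at a time. This gives an exponentially long list that contains a good estimate but is too long for validation.

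Each candidate on the list defines a convex set of laws that are compatible with it. From fresh data we fit a law close to the convex set of the good candidate, although it need not be close to $P$. We then run the algorithm of Section 2.3 on samples simulated from the fitted law. The outputs form a much shorter list, whose best member is worse by only a constant factor. About $\sqrt{\log n}$ such rounds suffice.

### 3.4. Incomplete responses

Suppose that $E(Y\mid Z)$ is additive and $Y$ is missing at random, with observation probability $\pi(Z)\ge\pi_0>0$. The complete cases have the same regression map, and they satisfy (P) with $b_0/\pi_0$ and $b/\pi_0$. There are at least $\pi_0n/2$ of them, except with probability $O(1/n)$. So if (S) holds with the enlarged constants, the results above apply to the complete cases, with constants that also depend on $\pi_0$. No model or smoothness for $\pi$ is needed.

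Next, let $\psi$ be a synthetic response as in [11], for instance one for censored data. Let $\hat\psi$ be an estimate built from a separate sample. Suppose that both are bounded by one and that $E|\hat\psi-\psi|^2\le a_n^2$. Additive projection is a contraction in $L^2(P)$. By (2.1), replacing $\psi$ by $\hat\psi$ therefore moves the target by at most $ba_n^2$ in expected squared norm. By (3.1), the bounds hold with $\rho_n(f)+a_n^2$ in place of $\rho_n(f)$.

## 4. Theory without an oracle inequality

In this section $b_0=1$, so $Z_j$ has the known law $\nu_j$. Let $\mathcal F_j$ be nonempty classes of maps $h:\mathcal Z_j\to\mathbb H$ with $\int h\,d\nu_j=0$ and $|h|\le1/2$. The one-predictor minimax risk is
$$\mathcal R_j(n)=\inf_T\sup E\|T-\tau\|^2.$$
The supremum is over laws with predictor distribution $\nu_j$, responses bounded by $B$ and regression map $\tau\in\mathbb H+\mathcal F_j$. The additive minimax risk is
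$$\mathcal R_+(n)=\inf_T\sup E\|T-f_+\|_\nu^2.$$
Here the supremum is over laws satisfying (P) with $E(Y\mid Z)\in\mathbb H+\mathcal F_1+\dots+\mathcal F_d$. In both problems the conditional law of the error is otherwise unrestricted.

**Theorem 3.** *Let $0<a<1$.*

*(i) For all classes and all $1\le m\le n/4$,*
$$\mathcal R_+(n)\le C\Big\{\sum_j\mathcal R_j(m)+\frac mn\Big\},$$
*where $C$ depends only on $d$ and $b$. Hence $\max_j\mathcal R_j(n)=O(n^{-a})$ implies $\mathcal R_+(n)=O(n^{-a/(1+a)})$.*

*(ii) If $\dim\mathbb H<\infty$, then $\max_j\mathcal R_j(n)=O(n^{-a})$ implies $\mathcal R_+(n)=O(n^{-a})$.*

*(iii) Let $\dim\mathbb H=\infty$ and $d=2$, and let both $\nu_j$ be Lebesgue measure on $[0,1)$. There are classes, not depending on $n$, with*
$$\mathcal R_1(n)=O(n^{-a}),\qquad \mathcal R_2(n)=O\Big(\frac{\log n}{n}\Big),\qquad \mathcal R_+(n)\asymp n^{-a/(1+a)}.$$

*(iv) In the setting of (iii), if $a\le1/4$, there are convex symmetric classes with $\max_j\mathcal R_j(n)=O(n^{-a})$ and $\mathcal R_+(n)\asymp n^{-a/(1+a)}$.*

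*The lower bounds in (iii) and (iv) use only joint densities between $1/2$ and $3/2$.*

The classes in (iv) show the mechanism. The first component has the form $z\mapsto(h(z),\varphi(z)\Gamma h)$. Here $h$ is a rough real function, $\varphi$ takes the values $\pm1$, and $\Gamma$ is a linear smoothing operator into a sequence space. With one predictor, the vector $\Gamma h$ can be estimated at the root-$n$ rate, and this improves the rate for $h$.

The second class is a ball of Besov type. A small oscillating member of it, correlated with $\varphi(Z_1)$ through the design, removes the information about $\Gamma h$ from the data. The function $h$ must then be estimated directly.

## 5. Conclusion and discussion

For bounded responses under (P), additive regression inherits one-predictor oracle inequalities, whatever the predictors and the smoothers. It need not inherit one-predictor minimax rates, and the worst case is exactly the change of exponent from $a$ to $a/(1+a)$. Proposition 2 of [11] shows that the backfitting operators are compact only in finite dimension. Theorem 3 finds a statistical dichotomy at the same boundary.

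The results have limits. They concern $L^2$ rates, not limiting distributions. The estimator in Theorem 2 uses lists of exponential length, and we do not know whether its subpolynomial factor is necessary. The classes in Theorem 3 (iii) and (iv) were constructed for the purpose. We have not determined the worst exponent over convex classes when $a>1/4$.

## Appendix

### A.1. Proof of Lemma 1

Write $D,G,M$ for $D_q,G_q,M_q$. Since $M=D+G$,
$$L_q=M^{-1}GD^{-1}=D^{-1}(G-GM^{-1}G)D^{-1}. \tag{A.1}$$
The kernel of $G$ is bounded by $b$. The kernel of $GM^{-1}G$ at $(u,u')$ is $\langle G(u,\cdot),M^{-1}G(\cdot,u')\rangle$, which is bounded by $db^3$. Hence the kernel of $L_q$ is bounded by $b^2(b+db^3)\le\beta/d$. This proves (i).

Since $g$ is centered, the conditional means of $Y-g_+(Z)$ given the $Z_j$ form the tuple $D_p^{-1}M_p(f-g)$. It follows that
$$E\big[\ell^q_j(\cdot,Z')\{Y'-g_+(Z')\}\big]=(L_qM_p(f-g))_j.$$
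Using $D_p^{-1}=M_p^{-1}+L_p$, we get
$$\tilde\mu=g+(D_p^{-1}-L_q)M_p(f-g)=f+(L_p-L_q)M_p(f-g).$$
By (A.1), the adjoint of $(L_p-L_q)M_p$ is
$$M_p(L_p-L_q)=(G_pD_p^{-1}-G_qD_q^{-1})-(D_p-D_q)L_q-(G_p-G_q)L_q.$$
Each of the three terms has Hilbert–Schmidt norm at most $C\|p-q\|$ on real tuples. For the first, this follows from the bounds on $p$ and $q$. For the other two, it follows from the bound on the kernel of $L_q$. The resulting operator norm bound carries over to $\mathbb H$-valued tuples, which proves (ii). $\square$

### A.2. Some lemmas

The first lemma is the usual hold-out bound.

**Lemma 2.** *Let $\mathcal G$ be a finite set of maps. Suppose that $Y$, a map $\tau$ and all $h\in\mathcal G$ are bounded by $\Lambda$, and that $E\langle Y-\tau(Z),h(Z)-\tau(Z)\rangle=0$ for $h\in\mathcal G$. The least squares choice $\hat h\in\mathcal G$ from $n$ observations satisfies*
$$E\|\hat h-\tau\|_P^2\le2\min_{h\in\mathcal G}\|h-\tau\|_P^2+64\Lambda^2n^{-1}\log\#\mathcal G.$$

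*Proof.* By scaling, take $\Lambda=1$. Put $X_h=|Y-h(Z)|^2-|Y-\tau(Z)|^2$ and $e_h=\|h-\tau\|_P^2$. Then $|X_h|\le4$, $EX_h=e_h$ and $EX_h^2\le16e_h$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $E\exp(-X_h/32)\le\exp(-e_h/64)$.

Let $\bar X_h$ be the sample mean. Jensen's inequality gives $E\max_h(e_h-2\bar X_h)\le64n^{-1}\log\#\mathcal G$. Finally, $E\bar X_{\hat h}\le\min_he_h$. $\square$

Write $\mathrm{KL}$ for Kullback–Leibler divergence. We use Csiszár's inequality [3]. If $Q$ minimizes $\mathrm{KL}(\cdot\|R)$ over a convex set of laws, then every $Q'$ in that set satisfies
$$\mathrm{KL}(Q'\|R)\ge\mathrm{KL}(Q'\|Q)+\mathrm{KL}(Q\|R). \tag{A.2}$$

**Lemma 3.** *Let $\mathcal C_\theta$, $\theta\in\Theta$, be finitely many nonempty closed convex sets of laws on a finite set. There is an estimator $\hat R$, based on $N$ i.i.d. observations, such that whenever their law belongs to $\mathcal C_{\theta^*}$,*
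$$E\min_{Q\in\mathcal C_{\theta^*}}\mathrm{KL}(Q\|\hat R)\le N^{-1}\log(2\#\Theta).$$

*Proof.* Let $U$ be the uniform law and $w_1(\theta)=1/\#\Theta$. At time $t$, choose a law $R_t$ and laws $Q_{t,\theta}\in\mathcal C_\theta$ to minimize
$$\sum_\theta w_t(\theta)\mathrm{KL}(Q_{t,\theta}\|R_t)+N^{-1}\mathrm{KL}(U\|R_t),$$
omitting terms of weight zero. A minimizer exists by compactness and lower semicontinuity. With $s_t=\sum_\theta w_t(\theta)$, optimality in $R_t$ gives
$$R_t=\frac{\sum_\theta w_t(\theta)Q_{t,\theta}+U/N}{s_t+1/N}>0.$$
After observing $W_t$, set $w_{t+1}(\theta)=w_t(\theta)Q_{t,\theta}(W_t)/R_t(W_t)$. Then $s_{t+1}\le s_t+1/N$, so $w_{N+1}(\theta^*)\le2$. That is,
$$\sum_{t=1}^N\log\frac{Q_{t,\theta^*}(W_t)}{R_t(W_t)}\le\log(2\#\Theta).$$

If $w_t(\theta^*)>0$, then $Q_{t,\theta^*}$ minimizes $\mathrm{KL}(\cdot\|R_t)$ over $\mathcal C_{\theta^*}$. Apply (A.2) with $Q'$ the true law. It shows that $Q'\ll Q_{t,\theta^*}$, so the weight stays positive almost surely. It also shows that the $t$th summand has conditional mean at least $\mathrm{KL}(Q_{t,\theta^*}\|R_t)$. Take $\hat R=N^{-1}\sum_tR_t$ and use the joint convexity of $\mathrm{KL}$. $\square$

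### A.3. Proofs for Section 3

#### A.3.1. Proof of Theorem 1

Suppose that the smoothers are applied to samples of size $m$, as in (S), whose regression maps form a tuple $\tau$. The triangle inequality gives
$$\sum_jE\|T_{j,m}-f_j\|^2\le6A\{\|\tau-f\|^2+\rho_m(f)\}. \tag{A.3}$$

Choose $\varepsilon_0$ with $6AC_1^2\varepsilon_0^2\le1/4$, and condition on a pilot with $\|\hat q-p\|\le\varepsilon_0$. Let $e_l$ be the mean squared error after round $l$, and put $e_{-1}=\|f\|^2\le dB_0^2$. Given the earlier rounds, the sample passed to each smoother is i.i.d. and meets the requirements of (S). Lemma 1, (A.3) and (3.1) yield
$$e_l\le\tfrac14e_{l-1}+6A\,2^{-l}n\rho_n(f).$$
Since $2^J>n/8$, summing this recursion gives $e_J\le16dB_0^2n^{-2}+96A\rho_n(f)$.

For any other pilot, the loss is at most $9dB_0^2$, because $\hat f$ is trimmed. $\square$

#### A.3.2. Proof of Corollary 1

For each $j$, fix a refining sequence of finite partitions that starts with the trivial partition and generates the $\sigma$-field. Among its first $n$ members, use the finest one whose non-null cells all have measure at least $n^{-1/8}$. Form the histograms of the $p_j$ and $p_{jk}$ from half of the sample.

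Their bias tends to zero in $L^2$ by martingale convergence. The convergence is uniform on $\mathcal K$, because cell averaging is a contraction and $\mathcal K$ is totally bounded.

The histogram array is an average of i.i.d. elements of norm at most $Cn^{1/8}$. Its expected distance from its mean is therefore $O(n^{-3/8})$. By the bounded differences inequality, this distance exceeds $\varepsilon_0/2$ with probability at most $\exp(-cn^{3/4})$ for large $n$.

Project the array on the admissible set, which does not increase its distance to $p$. Apply Theorem 1 to the other half of the sample and use (3.1). $\square$

#### A.3.3. Proof of Theorem 2

A *list* $\Theta$ is a nonempty finite family of tuples. Put $H(\Theta)=\log(2\#\Theta)$ and $\operatorname{dist}(f,\Theta)=\min_{\theta\in\Theta}\|\theta-f\|$.

**Lemma 4.** *Assume (P). From $2m$ observations and arbitrary smoothers one can construct a list $\Theta$ of length $2^{dm}$ such that*
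$$E\operatorname{dist}(f,\Theta)^2\le\sum_jE\|T_{j,m}-f_j\|^2.$$
*On the right, $T_{j,m}$ is applied to a certain i.i.d. sample with predictor density $p_j$, responses bounded by $B_0$ and regression map $f_j$.*

*Proof.* Group the observations into $m$ pairs. For each $\sigma\in\{-1,1\}^{m\times d}$, list the tuple whose $j$th member is $T_{j,m}$ applied to $(Z_{ij},Y_i-\beta\sigma_{ij}Y_i')_{i\le m}$.

The minimum error over $\sigma$ is at most the error at a random $\sigma$. Given the data, draw the $\sigma_{ij}$ independently with means $\ell_j^p(Z_{ij},Z_i')/\beta$. By (2.4), the resulting samples have the stated properties. $\square$

The next lemma is the main step. It shortens a list at the cost of a constant factor in accuracy.

**Lemma 5.** *Assume (S). There are constants $\kappa_0>0$ and $K\ge1$ with the following property. Let $\delta>0$, $m\ge4$ and $0<\varepsilon<1/2$, and let $\Theta$ be a list with $H(\Theta)\le\kappa_0\varepsilon N$. From $N$ observations and auxiliary randomness one can construct a list $\Theta'$ with*
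$$H(\Theta')\le\frac{2m}{\varepsilon N}H(\Theta)+\log\frac8\varepsilon.$$
*If (P) holds, $\rho_m(f)\le\delta^2$ and $\operatorname{dist}(f,\Theta)\le\delta$, then $\operatorname{dist}(f,\Theta')\le K\delta$ with probability at least $1-2\varepsilon$.*

*Proof. Step 1: a finite sample space.* Fix a countable dense set of tuples of simple maps. Replace each $\theta\in\Theta$ by the first member of this set within distance $\delta$. Only countably many lists can result, so the choices below are measurable in $\Theta$.

Choose finite partitions of the $\mathcal Z_j$ into cells of positive measure, on which all the $\theta_j$ are almost everywhere constant. Let $V$ be the finite-dimensional span of their values. Round the projection of $Y$ on $V$, with error at most $\delta$, to a point $\bar Y$ in a finite subset of the unit ball of $V$. Let $W$ consist of $\bar Y$ and the cells containing $Z_1,\dots,Z_d$. It takes values in a finite set $\mathcal W$.

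A law $Q$ on $\mathcal W$ has a *lift* $Q^\uparrow$. To sample from it, draw the cells and the response from $Q$, and then draw the predictors independently from the $\nu_j$ conditioned on their cells. Let $q$, $\mu_Q$ and $f_Q$ be the density array, the marginal regression maps and the target (2.2) of $Q^\uparrow$, when these are defined.

*Step 2: convex sets.* Put
$$\mathcal C_\theta=\big\{Q:\ q\text{ is admissible and }\|D_q\mu_Q-M_q\theta\|\le5db\delta\big\}.$$
Both $D_q\mu_Q$ and $M_q\theta$ are affine in $Q$. Thus $\mathcal C_\theta$ is closed and convex. Since $M_q\ge b^{-1}I$,
$$\|f_Q-\theta\|\le5db^2\delta\qquad(Q\in\mathcal C_\theta). \tag{A.4}$$

Under the hypotheses, some $\theta^*$ on the list has $\|\theta^*-f\|\le2\delta$. We claim that the true law $Q_0$ of $W$ belongs to $\mathcal C_{\theta^*}$.

Its array $\bar p$ consists of the cell averages of $p$, so it obeys the pointwise bounds. Write a tuple as $g=\bar g+g^\perp$, where $\bar g$ is its cell average. Then
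$$\langle M_{\bar p}g,g\rangle=\langle M_p\bar g,\bar g\rangle+\langle D_{\bar p}g^\perp,g^\perp\rangle\ge b^{-1}\|g\|^2.$$
So $\bar p$ is admissible.

Let $\Pi$ be the orthogonal projection on the $V$-valued tuples that are constant on cells. We have $M_{\bar p}\theta^*=\Pi M_p\theta^*$. The tuple $D_{\bar p}\mu_{Q_0}$ differs from $\Pi D_p\mu=\Pi M_pf$ only through rounding, by at most $b\sqrt d\,\delta$. Hence
$$\|D_{\bar p}\mu_{Q_0}-M_{\bar p}\theta^*\|\le b\sqrt d\,\delta+2db\cdot2\delta\le5db\delta,$$
which proves the claim.

*Step 3: a fitted law and a pilot.* Apply Lemma 3 to the nonempty sets $\mathcal C_\theta$ to obtain $\hat R$. If all are empty, take any $\hat R$. Put $\kappa=H(\Theta)/(\varepsilon N)\le\kappa_0$. By Markov's inequality, with probability at least $1-\varepsilon$ there is a law
$$Q\in\mathcal C_{\theta^*}\quad\text{with}\quad\mathrm{KL}(Q\|\hat R)\le\kappa. \tag{A.5}$$

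Among the laws on $\mathcal W$ with admissible array, let $\hat Q$ be closest to $\hat R$ in total variation, and let $\hat q$ be its array. Under (A.5), Pinsker's inequality gives $\mathrm{TV}(\hat Q,Q)\le\sqrt{2\kappa}$. Each of the $d^2$ densities in an array is bounded by $b$, so
$$\|\hat q-q\|^2\le2bd^2\sqrt{2\kappa}.$$
Choose $\kappa_0$ so that the right side is at most $\varepsilon_0^2$.

*Step 4: simulation.* Draw $N'=\lceil4e^{2m\kappa}\log(1/\varepsilon)\rceil$ independent samples of size $m$ from $\hat R^\uparrow$. Run the algorithm of Section 2.3 on each, with pilot $\hat q$. The outputs form $\Theta'$. Since $N'\le4e^{2m\kappa}/\varepsilon$, the bound on $H(\Theta')$ holds.

Condition on data for which (A.5) holds. By (A.4), $\|f_Q-f\|\le C\delta$, and so $\rho_m(f_Q)\le C\delta^2$ by (3.1). Let $\mathcal E$ be the set of samples of size $m$ whose output lies within $K\delta$ of $f$. Apply Theorem 1 to the law $Q^\uparrow$. For a large enough constant $K$, Markov's inequality shows that $\mathcal E$ has probability at least $1/2$ under $Q^\uparrow$.

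Let $\alpha$ be the probability of $\mathcal E$ under $\hat R^\uparrow$. Lifting does not change $\mathrm{KL}$, so the data processing inequality gives
$$m\kappa\ge\tfrac12\log(1/\alpha)-\log2.$$
Thus $\alpha\ge e^{-2m\kappa}/4$. All $N'$ samples miss $\mathcal E$ with probability at most $e^{-\alpha N'}\le\varepsilon$. $\square$

*Completion of the proof.* Our estimator will be trimmed, so its loss is bounded. We may therefore assume that $n$ exceeds any given constant. Put
$$k=\lceil\sqrt{\log n}\,\rceil,\quad m=\lfloor ne^{-2k}\rfloor,\quad n_*=\lceil\log_2n\rceil,\quad N=\Big\lfloor\frac{n}{2(k+1)n_*}\Big\rfloor,\quad\varepsilon=\frac1{8k}.$$
For large $n$ we have $4\le m\le N/2$ and $2m/(\varepsilon N)\le e^{-k}$.

Take $k+1$ blocks of $N$ observations. Construct $\Theta_0$ from the first block by Lemma 4. For each $\delta\in\{2^i/n:0\le i\le2n_*\}$, construct $\Theta_1,\dots,\Theta_k$ from the other blocks by Lemma 5, using the accuracy $K^{l-1}\delta$ at step $l$. By induction,
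$$H(\Theta_l)\le e^{-kl}(dm+1)+2\log(64k).$$
For large $n$ this is at most $\kappa_0\varepsilon N$, as Lemma 5 requires. Since $k^2\ge\log n$, we also get $H(\Theta_k)\le1+2\log(64k)$.

Repeat the construction $n_*$ times on disjoint data. This uses at most $n/2$ observations. Pool all the final lists and trim their members. The pooled list has logarithmic length at most $Ck$. Choose $\hat f$ from it by least squares on the remaining observations.

If $\rho_m(f)>1$, the loss is trivially at most $C\rho_m(f)$. Otherwise, the grid contains a $\delta$ with $24A\rho_m(f)\le\delta^2\le96A\rho_m(f)$. By Lemma 4, (A.3) and Markov's inequality, $\operatorname{dist}(f,\Theta_0)\le\delta$ with probability at least $3/4$. By Lemma 5, $\operatorname{dist}(f,\Theta_k)\le K^k\delta$ with probability at least $3/4-2k\varepsilon=1/2$. So all $n_*$ repetitions fail with probability at most $1/n$.

Lemma 2 with $\tau=f_+$, together with (2.1), now gives
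$$E\|\hat f-f\|^2\le C\{K^{2k}\rho_m(f)+k/n\}.$$
Since $\rho_m\le2e^{2k}\rho_n$, the theorem follows. Averaging over the auxiliary randomness gives a non-randomized estimator with no larger risk. $\square$

### A.4. Proofs for Section 4

#### A.4.1. Proof of Theorem 3 (i) and (ii)

For (i), note that $f_j\in\mathbb H+\mathcal F_j$ and $p_j=1$. Apply Lemma 4 with estimators whose maximal risks are at most $\mathcal R_j(m)+1/n$. Trim the list, and select from it with the remaining observations. Lemma 2 and (2.1) give the inequality. The choice $m\asymp n^{1/(1+a)}$ gives the rate.

Part (ii) is the classical entropy argument, as in [22]. Consider the exponential tilts of the uniform law on the unit ball of $\mathbb H$. Their mean map is a diffeomorphism onto the open ball, and its inverse is Lipschitz on $\{|u|\le1/2\}$. So the tilts with means $u,u'$ in that set have divergence at most $c_{\mathbb H}|u-u'|^2$. Use these tilts as conditional laws of the response.

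Suppose $\mathcal F_j$ has $N\ge2$ points that are $\varepsilon$-separated and lie in a ball of radius $2\varepsilon$. Fano's inequality gives
$$\mathcal R_j(n)\ge\frac{\varepsilon^2}4\Big(1-\frac{16c_{\mathbb H}n\varepsilon^2+\log2}{\log N}\Big).$$
Choose $n\asymp\varepsilon^{-2/a}$ with $\mathcal R_j(n)\le\varepsilon^2/8$. Then $\log N\le C\varepsilon^{2-2/a}$. Summing over dyadic scales, $\mathcal F_j$ has an $\varepsilon$-net of logarithmic size $O(\varepsilon^{2-2/a})$.

Add these nets and a net for the bounded intercept. Lemma 2 and (2.1) give $\mathcal R_+(n)\le C(\varepsilon^2+\varepsilon^{2-2/a}/n)$. Take $\varepsilon^2=n^{-a}$. $\square$

#### A.4.2. Construction and lower bound for (iii) and (iv)

Let $\varphi$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. For a power of two $m\ge2$ and $s\in\mathbb R^m$, divide $[0,1)$ into $m$ equal intervals. Let $\chi_s$ equal $s_i$ on the left half of the $i$th interval and $-s_i$ on its right half. These functions are orthogonal to $1$ and $\varphi$, and those with different $m$ are orthogonal to each other.

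From now on, $m$ ranges over the powers of two with $m\ge256$. Let $l_m$ be the least power of two with $l_m\ge4m^{2+2a}$. For each $m$ we shall specify an integer $k_m$, vectors $c_s\in\{-1,1\}^{k_m}$ for $s\in\{-1,1\}^m$, and a number $0\le\eta_m\le m^{-1-a}/8$.

Fix an orthonormal system in $\mathbb H$ consisting of $e_0$, vectors $e_{m,i}$ with $i\le k_m$, and vectors $e'_{m,s,t}$ with $s\in\{-1,1\}^m$ and $t\in\{-1,1\}^{l_m}$. Put $v_s=(4k_m)^{-1}\sum_ic_{s,i}e_{m,i}$ and
$$\begin{aligned}
f_{m,s}(z)&=\lambda\{\tfrac14m^{-a/2}\chi_s(z)e_0+\varphi(z)v_s\},\\
g_{m,s,t}(z)&=\lambda\{-2\chi_t(z)v_s+\eta_m\varphi(z)e'_{m,s,t}\}.
\end{aligned} \tag{A.6}$$
The constant $\lambda\in(0,1/2]$ depends only on $a$. It is small enough that all classes below are bounded by $1/2$.

**Lemma 6.** *If $\mathcal F_1$ contains all the $f_{m,s}$ and $\mathcal F_2$ all the $g_{m,s,t}$, then $\mathcal R_+(n)\ge cn^{-a/(1+a)}$ for some $c>0$.*

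*Proof.* Take the least $m$ with $m^{1+a}\ge n$, and put $u=m^{-a/2}/4$. Define a law $P_{s,t}$ as follows. The design density is $1+\varphi(z_1)\chi_t(z_2)/2$. It has uniform marginals and lies between $1/2$ and $3/2$. The response is $Y=\lambda(Y^0e_0+Y^1+Y^2)$, where the three parts are independent given $Z$:

- $Y^0\in\{-1,1\}$ has mean $u\chi_s(Z_1)$.
- $Y^1=\sigma e_{m,i}$, for $\sigma=\pm1$ and $i\le k_m$, with probability $(2k_m)^{-1}[1+\sigma c_{s,i}\{\varphi(Z_1)-2\chi_t(Z_2)\}/4]$.
- $Y^2=\varphi(Z_2)e'_{m,s,t}$ with probability $\eta_m$, and $Y^2=0$ otherwise.

Then (P) holds and $E(Y\mid Z)=f_{m,s}(Z_1)+g_{m,s,t}(Z_2)$.

Let $Q_s$ be the law under which $Z$ is uniform, $Y^0$ is as above, $Y^1$ is independent and uniform on $\{\pm e_{m,i}\}$, and $Y^2=0$. On $\{Y^1=\sigma e_{m,i},\,Y^2=0\}$, the identities $\varphi^2=\chi_t^2=1$ give
$$\frac{dP_{s,t}}{dQ_s}=(1-\eta_m)\Big[1+\chi_t(Z_2)\Big\{\frac{\varphi(Z_1)}2-\frac{3\sigma c_{s,i}}8\Big\}\Big].$$

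Let $\mathcal E$ be the event that the $n$ values of $Z_2$ lie in distinct intervals of the partition into $l_m$ parts. Its probability is at least $1-n^2/(2l_m)\ge7/8$. On $\mathcal E$, the $n$ values of $\chi_t$ are independent signs when $t$ is uniform. Let $\bar P_s$ be the average of $P_{s,t}^{\otimes n}$ over $t$. Then
$$d\bar P_s\ge(1-\eta_m)^n1_{\mathcal E}\,dQ_s^{\otimes n}\ge\tfrac781_{\mathcal E}\,dQ_s^{\otimes n}.$$

If $s$ and $s'$ differ in one coordinate, then
$$\mathrm{KL}(Q_s^{\otimes n}\|Q_{s'}^{\otimes n})=\frac nm\,u\log\frac{1+u}{1-u}\le\frac{8nu^2}{3m}\le\frac16.$$
Under these laws, $\mathcal E$ is independent of the values of $(Z_1,Y^0)$. Pinsker's inequality therefore gives
$$\int\min(d\bar P_s,d\bar P_{s'})\ge(7/8)^2(1-12^{-1/2})>1/2.$$
Thus, for uniform $s$, every estimator of $s_i$ errs with probability at least $1/4$.

Along $m$ orthonormal directions in $L^2(\nu;\mathbb H)$, the regression map has coefficients $\lambda us_i/\sqrt m$. A wrong sign in one of them costs at least $\lambda^2u^2/m$. Hence $\mathcal R_+(n)\ge\lambda^2u^2/4=\lambda^2m^{-a}/64$. $\square$

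The matching upper bounds on $\mathcal R_+$ follow from part (i). It remains to choose the classes and bound their one-predictor risks. In those problems the intercept is $EY$, and the sample mean estimates it with risk at most $B^2/n$.

#### A.4.3. Proof of Theorem 3 (iv)

Take $k_m=m$, $c_s=s$ and $\eta_m=0$. Then $v_s$ and $f_{m,s}$ extend linearly to $s\in\mathbb R^m$, and
$$\|f_{m,s}\|^2=(1+m^{1-a})|\lambda v_s|^2. \tag{A.7}$$
Let $\mathcal F_1=\{\sum_mf_{m,s_m}:s_m\in[-1,1]^m\}$. The series converge uniformly, and their terms are orthogonal.

The sample mean $S$ of $\varphi(Z_1)Y$ estimates $\lambda\sum_mv_{s_m}$ with risk at most $B^2/n$. For $m\le n$, choose $\hat s_m$ so that $\lambda v_{\hat s_m}$ is the projection of $S$ on the span of the $e_{m,i}$. By (A.7), the estimator $\sum_{m\le n}f_{m,\hat s_m}$ has risk at most
$$(1+n^{1-a})B^2/n+\sum_{m>n}m^{-a}=O(n^{-a}),$$
where the sum is over powers of two.

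Put $\gamma=a/(2-2a)$. Let $\mathcal F_2$ consist of the mean-zero maps $g$ with $|g|\le1/2$ and $\|g-\Pi_lg\|\le l^{-\gamma}$ for all powers of two $l$. Here $\Pi_l$ averages over $l$ equal intervals. The unbiased histogram estimator has risk at most $l^{-2\gamma}+B^2l/n$. With $l\asymp n^{1-a}$ this gives $\mathcal R_2(n)=O(n^{-a})$.

Finally, $\Pi_lg_{m,s,t}=g_{m,s,t}$ for $l>l_m$, and $\|g_{m,s,t}\|=\lambda/(2\sqrt m)$. For $a\le1/4$ we have $l_m^\gamma\le8^{1/6}m^{5/12}\le2\sqrt m$. Hence $g_{m,s,t}\in\mathcal F_2$. Both classes are convex and symmetric, and Lemma 6 applies. $\square$

#### A.4.4. Proof of Theorem 3 (iii)

Take $k_m=m^2$ and $\eta_m=m^{-1-a}/8$. Let $\mathcal F_1$ and $\mathcal F_2$ consist exactly of the maps (A.6). We call $m$ the *level* of such a map.

*Step 1: the vectors $c_s$.* Put $u_s=v_s/|v_s|$. We choose the $c_s$ so that
$$\Big|\sum_{s\in I}\sigma_su_s\Big|^2\le8m\quad\text{for every set $I$ of $m$ indices and all signs }\sigma_s. \tag{A.8}$$
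Draw all their entries as independent signs. A sum $X$ of $m$ independent signs has $E\exp\{X^2/(4m)\}\le\sqrt2$. So one inequality in (A.8) fails with probability at most $2^{k_m/2}e^{-2k_m}$. There are at most $2^{m^2+m}\le2^{2k_m}$ inequalities. Since $2^{5/2}<e^2$, a valid choice exists.

*Step 2: an anti-concentration bound.* Let $X_1,\dots,X_N$ be i.i.d. real variables bounded by $B$, with mean $\xi\ge B/N$. We claim that their sample mean satisfies
$$\Pr(|\bar X|\ge\xi/2)\ge1/128. \tag{A.9}$$
By scaling, take $B=1$. Put $\Sigma=\sum_iX_i$, $\varsigma^2=\operatorname{Var}X_1$ and $w=E\Sigma^2=N^2\xi^2+N\varsigma^2\ge1$. Then
$$E\Sigma^4\le8(N\xi)^4+8(3N^2\varsigma^4+4N\varsigma^2)\le64w^2.$$
The Paley–Zygmund inequality gives $\Pr(\Sigma^2\ge w/4)\ge9/1024$, and (A.9) follows.

*Step 3: short lists.* For each class and each level $m$, we give a rule that uses $n_m\ge m$ observations of the one-predictor problem. It returns at most $4n_m^2$ maps. If the true map has level $m$, the rule includes it with probability at least $1/256$. In both cases, $S$ denotes the mean of $\varphi(Z_j)Y$ over these $n_m$ observations.

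For $\mathcal F_1$ we have $ES=\xi u_s$ with $\xi=\lambda/(4m)$. Take $n_m=C_2m$ for a large integer $C_2$. Return the maps $f_{m,s'}$ with $|\langle S,u_{s'}\rangle|\ge\xi/2$ if there are fewer than $m$ of them, and nothing otherwise.

By (A.9) and Chebyshev's inequality, with probability at least $1/256$ the true $s$ passes this threshold and $|S|\le\xi+16B/\sqrt{n_m}$. If $m$ indices passed on this event, (A.8) would give
$$\frac\lambda8=\frac{m\xi}2\le\sqrt{8m}\,|S|\le\sqrt8\Big(\frac\lambda{64}+\frac{16B}{\sqrt{C_2}}\Big).$$
This is false for large $C_2$. So the true map is returned on that event.

For $\mathcal F_2$ we have $ES=\xi e'_{m,s,t}$ with $\xi=\lambda\eta_m$. Take $n_m=\lceil B/\xi\rceil$. Return the maps $g_{m,s',t'}$ with $|\langle S,e'_{m,s',t'}\rangle|\ge\xi/2$. By Bessel's inequality there are at most $4B^2/\xi^2\le4n_m^2$ of them. By (A.9), they include the true map with probability at least $1/128$.

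*Step 4: the estimators.* Every map of level $m$ has squared norm at most $Cn_m^{-\alpha}$, where $\alpha=a$ for $\mathcal F_1$ and $\alpha=1$ for $\mathcal F_2$. For $\mathcal F_2$ this holds because the squared norm is $O(m^{-2})$ and $n_m\asymp m^{1+a}$.

For each $m$ with $n_m\le n/2$, apply the rule to $\lfloor n/(2n_m)\rfloor$ disjoint blocks of the first half of the sample. Pool the outputs with the zero map. The pooled list has length polynomial in $n$. If the true map has level $m$, its expected squared distance from this list is at most
$$Cn_m^{-\alpha}(255/256)^{\lfloor n/(2n_m)\rfloor}\le C'n^{-\alpha}.$$
This also covers the levels with $n_m>n/2$, through the zero map.

Add the mean response of the first half to every candidate, and select on the second half by Lemma 2. The risk is $O(n^{-\alpha}+n^{-1}\log n)$. This gives the stated bounds on $\mathcal R_1$ and $\mathcal R_2$. Lemma 6 and part (i) complete the proof. $\square$
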